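# The Price of Convex Penalties in High-dimensional Cox Model with Predictable Covariates

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The Cox model (1972) relates the time of an event to a vector of $p$ covariates. In the counting process form of Andersen and Gill (1982), subject $i$ fails with intensity

$$Y_i(t)\lambda_0(t)\exp\{\beta^{o\prime}Z_i(t)\},$$

where the baseline hazard $\lambda_0$ is unknown. The at-risk indicators $Y_i$ and the covariates $Z_i$ only have to be predictable, so entry, censoring and treatment may all react to earlier failures. We consider the case where $p$ is large and $\beta^o$ has at most $q$ nonzero coordinates.

Yu (manuscript) penalizes the partial likelihood by $\lambda_1\|\beta\|_1+\lambda_2g(\beta)$ for a general convex $g$. This class contains the elastic net of Zou and Hastie (2005), and the dimension of interest is $p=\exp(n^\alpha)$. The error bounds have two ingredients. One is a martingale inequality for the score. The other is a restricted eigenvalue condition, which fails for the highly correlated covariates that motivate a second penalty.

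Huang et al. (2013) prove oracle inequalities for the Lasso with time-dependent covariates, in terms of compatibility and cone invertibility factors. Bradic, Fan and Jiang (2011) and Kong and Nan (2014) also impose conditions on the design.

In linear regression, such conditions are known to be necessary for particular penalties. Foygel and Srebro (2011) give a design on which the prediction error of the Lasso is of order at least $n^{-1/2}$. Zhang, Wainwright and Jordan (2017) prove this for all coordinate-separable convex penalties, and Kelner et al. (2022) give lower bounds for the preconditioned Lasso. Celentano and Montanari (2022) show that symmetric convex penalties can miss the Bayes error for independent Gaussian covariates when $p$ is proportional to $n$.

These results leave open how well the best convex penalty can do when it is tailored to the design and no eigenvalue condition holds. We study this question for predictable covariates.

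Let $n$ bound the number of failures and put $H=q\log p$. We assume that the covariates and the hazard ratios within each risk set are bounded, that $\|\beta^o\|_\infty\le p$, and that $H\le n\le p$ and $q\le\sqrt p$. Let $\mathcal R$ be the worst-case prediction risk of the best convex penalty, where the penalty may be any function of the covariates in the observed risk sets. We prove that, for large $p$,

$$c\,\frac Hn\min\Big\{\frac{\log p}{\log\log p},\Big(\frac nH\Big)^{1/3}\Big\}\ \le\ \mathcal R\ \le\ C\,\frac Hn\min\Big\{H,\Big(\frac nH\Big)^{1/3}\Big\}.$$

This has three consequences.

* If $\log p\ge n^\alpha$ with $\alpha>1/4$, the exact rate of convex penalization is $(q\log p/n)^{2/3}$.
* For bounded $q$, the rate is $\min\{(\log p)^2/n,\ (\log p/n)^{2/3}\}$ up to a factor $\log\log p$. In particular, when $p$ is polynomial in $n$, a convex penalty has error of order $1/n$ up to logarithms, whatever the correlations are.
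* Convexity has a price. Subset selection attains $H/n$ under the same conditions. Our lower bound uses matched pairs that are enrolled in response to earlier outcomes, and for pairs fixed in advance a convex penalty attains $H/n$ too. So the loss comes from convexity together with dependence on the past.

The lower bound uses no computational assumption. It allows tuning parameters that depend on the design, but it does not cover tuning by the responses, such as cross-validation. The penalties in the upper bound use $q$ and the bound on the hazard ratios, and we do not claim that they can be computed quickly.

Section 2 gives a basic inequality and the rate $(H/n)^{2/3}$. Section 3 constructs a penalty with rate $H^2/n$. Section 4 proves the lower bound, and Section 5 treats the Breslow estimator.

## 2 Basic Inequality and Error Bounds

### 2.1 Notation and Conditions

Let $T_k$ be the $k$th failure time, $R_k$ its finite risk set and $I_k$ the subject who fails. Put $Z_{ki}=Z_i(T_k)$. Let $\mathcal F_{k-1}$ be the history strictly before $T_k$, together with $T_k$. Then $R_k$ and the $Z_{ki}$ are $\mathcal F_{k-1}$-measurable, and

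$$\mathrm P(I_k=i\mid\mathcal F_{k-1})=\pi_{ki}(\beta^o),\qquad \pi_{ki}(\beta)=\frac{\exp(\beta'Z_{ki})}{\sum_{i'\in R_k}\exp(\beta'Z_{ki'})},\quad i\in R_k; \tag{1}$$

see Brémaud (1981, Chapter II). If there are fewer than $n$ failures, we fill the remaining places with singleton risk sets. The negative log-partial likelihood is

$$L(\beta)=-\sum_{k=1}^n\log\pi_{kI_k}(\beta).$$

The matrix $\Gamma=\ddot L(0)$ is the sum over $k$ of the covariance matrices of $Z_{ki}$, with $i$ uniform on $R_k$. Write

$$\|\theta\|_\Gamma^2=\theta'\Gamma\theta,\qquad U(\theta)=-\theta'\dot L(\beta^o),\qquad \mathrm{osc}(\theta)=\max_k\max_{i,i'\in R_k}\theta'(Z_{ki}-Z_{ki'}).$$

A norm without subscript is Euclidean. We use the following conditions throughout.

(i) (**Bounded covariates**) $\|Z_{ki}\|_\infty\le1$ for all $k$ and $i$.

(ii) (**Sparsity and bounded hazard ratios**) $\|\beta^o\|_0\le q$, $\|\beta^o\|_\infty\le p$, and $\mathrm{osc}(\beta^o)\le B$ almost surely, for a constant $B\ge2$.

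(iii) (**Dimensions**) $q\ge1$, $p\ge\max(n,3)$ and $H=q\log p\le n$.

The positive constants $c$ and $C$ depend only on $B$ and may change from line to line.

**Definition 1** ***Convex rule***

*The design is $\mathcal D=(R_k,(Z_{ki})_{i\in R_k})_{k\le n}$. A convex rule assigns to each design a convex function $g_{\mathcal D}:\mathbb R^p\to(-\infty,\infty]$. Its estimator $\hat\beta$ is a measurable function of $(\mathcal D,I_1,\dots,I_n)$ that minimizes $L+g_{\mathcal D}$, with $g_{\mathcal D}(\hat\beta)<\infty$. Define*

$$\mathcal R=\inf\ \sup\ \frac1n\mathrm E\|\hat\beta-\beta^o\|_\Gamma^2,$$

*where the infimum is over convex rules and the supremum is over Cox models satisfying (i) and (ii).*

In some studies the design reveals who failed, and the definition lets a rule exploit this. The rules we construct use the design only through $\Gamma$ and a constraint on $\mathrm{osc}$.

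### 2.2 A Weighted Lasso on Sparse Vectors

Let $\mathcal G$ be the grid of vectors with coordinates in $p^{-3}\mathbb Z\cap[-p,p]$. At most $(2p^5)^s\le p^{6s}$ of them have exactly $s$ nonzero coordinates.

Rounding a vector $\theta$ with $\|\theta\|_\infty\le p$ gives $\bar\theta\in\mathcal G$ with $\|\bar\theta\|_0\le\|\theta\|_0$ and $\mathrm{osc}(\theta-\bar\theta)\le2\|\theta-\bar\theta\|_1\le p^{-2}$. Since $n\le p$,

$$|U(\theta-\bar\theta)|\le1,\qquad |L(\theta)-L(\bar\theta)|\le1,\qquad \|\theta-\bar\theta\|_\Gamma\le1. \tag{2}$$

The *candidates* $\beta_1,\dots,\beta_N$ are the points of $\mathcal G$ with $\|\beta\|_0\le q$ and $\mathrm{osc}(\beta)\le B+1$. Thus $\log N\le7H$. The rounding $\beta_*$ of $\beta^o$ is a candidate, and we put $d_j=\beta_j-\beta_*$.

Given weights $G_1,\dots,G_N$, define

$$g(\beta)=\min\Big\{\sum_j\nu_jG_j:\ \sum_j\nu_j\beta_j=\beta,\ \nu_j\ge0,\ \sum_j\nu_j=1\Big\}, \tag{3}$$

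with $g=\infty$ outside the convex hull of the candidates. This function is convex and polyhedral. Minimizing $L+g$ is a constrained weighted Lasso whose predictors are the sparse risk scores.

**Theorem 1** ***(Basic inequality)*** *Let $\hat\beta$ minimize $L+g$, let $\nu$ attain (3) at $\hat\beta$, and put $v=\hat\beta-\beta_*=\sum_j\nu_jd_j$. Let $G_*$ be the weight of $\beta_*$. Then*

$$\tfrac14e^{-B-1}\|v\|_\Gamma^2\le U(v)-\sum_j\nu_j(G_j-G_*)+3. \tag{4}$$

*The same holds with all $G_j=0$ if $\hat\beta$ minimizes $L$ over the candidates.*

**Proof.**

In both cases, optimality and (2) give

$$L(\hat\beta)+\sum_j\nu_jG_j\le L(\beta_*)+G_*\le L(\beta^o)+G_*+1.$$

On the segment from $\beta^o$ to $\hat\beta$ we have $\mathrm{osc}\le B+1$, so $\pi_{ki}\ge e^{-B-1}/|R_k|$. A variance is a minimum of weighted sums of squares, so $\ddot L\succeq e^{-B-1}\Gamma$ on this segment. Therefore

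$$L(\hat\beta)-L(\beta^o)\ge-U(\hat\beta-\beta^o)+\tfrac12e^{-B-1}\|\hat\beta-\beta^o\|_\Gamma^2.$$

By (2), $U(\hat\beta-\beta^o)\le U(v)+1$ and $\|v\|_\Gamma^2\le2\|\hat\beta-\beta^o\|_\Gamma^2+2$. This gives (4). □

Next we bound the score on short combinations of candidates. The exponential supermartingale in the proof is the usual one (Freedman, 1975).

**Lemma 1** *There is an event $\mathcal E$ with $\mathrm P(\mathcal E)\ge1-1/p$ on which the following holds. For all $s\ge1$, all indices $j_1,\dots,j_s$ (repetitions allowed) and all $a\in\mathbb R^s$, the vector $\theta=\sum_la_ld_{j_l}$ satisfies*

$$|U(\theta)|\le C\big(\sqrt{sH}\,\|\theta\|_\Gamma+sH\|a\|_1\big). \tag{5}$$

**Proof.**

First fix a nonrandom $\theta$. By (1), $U(\theta)$ is the sum of the martingale differences

$$X_k=\theta'Z_{kI_k}-\sum_i\pi_{ki}(\beta^o)\theta'Z_{ki}.$$

Since $\pi_{ki}(\beta^o)\le e^B/|R_k|$, their conditional variances satisfy $\sum_kV_k\le e^B\|\theta\|_\Gamma^2$.

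Let $\chi_k$ indicate that the range of $\theta'Z_{ki}$ over $R_k$ is at most 1. It is $\mathcal F_{k-1}$-measurable, and $|\chi_kX_k|\le1$. From $e^x\le1+x+x^2$ on $[-1,1]$ we get $\mathrm E\exp\{\sum_k\chi_k(X_k-V_k)\}\le1$. Hence

$$\mathrm P\big\{\mathrm{osc}(\theta)\le1,\ U(\theta)>e^B\|\theta\|_\Gamma^2+8\|\theta\|_0\log p\big\}\le p^{-8\|\theta\|_0}.$$

Let $\mathcal E$ be the event that this happens for no nonzero $\theta\in\mathcal G$. Its complement has probability at most $\sum_{s\ge1}p^{-2s}\le1/p$. On $\mathcal E$, rounding and (2) give

$$U(\theta)\le C(\|\theta\|_\Gamma^2+\|\theta\|_0\log p)\quad\text{whenever }\|\theta\|_\infty\le p\text{ and }\mathrm{osc}(\theta)\le1/2.$$

Now let $\theta=\sum_la_ld_{j_l}\ne0$, so that $\|\theta\|_0\le2sq$. The last display applies to $\pm t\theta$ for $0<t\le t_0=\{4(B+1)\|a\|_1\}^{-1}$. It gives $|U(\theta)|\le C(t\|\theta\|_\Gamma^2+sH/t)$. Take $t=\min\{t_0,\sqrt{sH}/\|\theta\|_\Gamma\}$. □

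Our first choice of weights makes $g$ the convex envelope of a ridge penalty restricted to the candidates. This is a design-dependent relative of the $k$-support norm, which Argyriou, Foygel and Srebro (2012) proposed as a tightening of the elastic net. The variance term in the proof plays the same role as in $Q$-aggregation (Dai, Rigollet and Zhang, 2012).

**Theorem 2** *The following bounds hold on $\mathcal E$, and also in expectation.*

*(a) If $\hat\beta$ minimizes $L$ over the candidates (subset selection), then $\|\hat\beta-\beta^o\|_\Gamma^2\le CH$.*

*(b) If $\hat\beta$ minimizes $L+g$ with $G_j=\kappa\|\beta_j\|_\Gamma^2$ and $\kappa=(H/n)^{1/3}$, then $\|\hat\beta-\beta^o\|_\Gamma^2\le CH^{2/3}n^{1/3}$.*

**Proof.**

In (a), $v$ is one of the $d_j$. So (4) and (5) give $\|v\|_\Gamma^2\le C(\sqrt H\|v\|_\Gamma+H)$, and $\|v\|_\Gamma^2\le CH$.

In (b), since $\kappa\le1$, (5) gives $U(d_j)\le\kappa\|d_j\|_\Gamma^2+CH/\kappa$ for every $j$. Also

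$$\sum_j\nu_j(G_j-G_*)=\kappa\sum_j\nu_j\|d_j\|_\Gamma^2+2\kappa\beta_*'\Gamma v,\qquad\|\beta_*\|_\Gamma^2\le n(B+1)^2.$$

Then (4) gives $\|v\|_\Gamma^2\le C(H/\kappa+\kappa\sqrt n\,\|v\|_\Gamma)$. Thus $\|v\|_\Gamma^2\le C(H/\kappa+\kappa^2n)$, which is of the stated order.

In both cases (2) lets us replace $\beta_*$ by $\beta^o$. Outside $\mathcal E$ the loss is at most $n(2B+1)^2$, and $\mathrm P(\mathcal E^c)\le1/n$. This gives the bounds in expectation. □

## 3 A Convex Penalty with Fast Rate

### 3.1 Transport Weights

The $\ell_1$ norm exceeds its tangent plane at a sparse vector by an amount that grows linearly away from the support. We now find weights with a similar property for an arbitrary finite set of points. They come from semi-discrete optimal transport, and their existence is classical (Aurenhammer, Hoffmann and Aronov, 1998).

**Lemma 2** *Let $x_1,\dots,x_N\in\mathbb R^p$ and $\zeta\sim N(0,I_p)$. There are numbers $\psi_1,\dots,\psi_N$ such that each cell*

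$$\mathcal C_j=\{z:\ z'(x_l-x_j)\le\psi_l-\psi_j\ \text{ for all }l\}$$

*satisfies $\mathrm P(\zeta\in\mathcal C_j)\ge1/N$. Moreover, for each $j$ there are a vector $b_j$ and a subspace $W_j$ with $\|b_j\|^2+\dim W_j\le2\log N$ and*

$$\psi_l-\psi_j\ge b_j'(x_l-x_j)+e^{-1}\mathrm{dist}(x_l-x_j,W_j)\quad\text{for all }l. \tag{6}$$

**Proof.**

We give equal points equal weights, so we may assume that the points are distinct. The function

$$F(\psi)=\mathrm E\max_j(\zeta'x_j-\psi_j)+\frac1N\sum_j\psi_j$$

is convex and does not change when a constant is added to all $\psi_j$. It is at least $N^{-1}\sum_j\psi_j-\min_j\psi_j$, so it attains its minimum.Ties in the maximum have probability zero. Hence $\partial F/\partial\psi_j=1/N-\mathrm P(\zeta\in\mathcal C_j)$, and at a minimizer every cell has probability $1/N$. We take the minimizer of smallest norm.

Let $\zeta_j$ have the law of $\zeta$ given $\zeta\in\mathcal C_j$. Let $b_j$ be its mean and $\gamma_1,\dots,\gamma_p$ the eigenvalues of its covariance matrix. Its Kullback–Leibler divergence from $N(0,I_p)$ is $\log N$. A normal law maximizes entropy for a given covariance, so

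$$2\log N\ge\|b_j\|^2+\sum_i(\gamma_i-1-\log\gamma_i).$$

Every summand is nonnegative, and it is at least 1 if $\gamma_i<e^{-2}$. Let $W_j$ be spanned by the eigenvectors with $\gamma_i<e^{-2}$. This proves the bound on $\|b_j\|^2+\dim W_j$.

For $l\ne j$, the variable $\psi_l-\psi_j-\zeta_j'(x_l-x_j)$ is nonnegative. It has a log-concave density because $\mathcal C_j$ is convex (Prékopa, 1973). Such a variable has increasing failure rate, so its mean is at least its standard deviation (Barlow and Proschan, 1965). The standard deviation is at least $e^{-1}\mathrm{dist}(x_l-x_j,W_j)$, which gives (6). □

From now on, the $\psi_j$ are the weights of Lemma 2 for the points $x_j=\Gamma^{1/2}\beta_j$.

### 3.2 The Score Near a Random Subspace

The subspace $W_j$ depends on $\Gamma$, and hence on the failures. So we cannot apply a martingale inequality on it. The next lemma shows that (5) alone controls the score near every subspace of small dimension.

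Its proof is in the spirit of Maurey's sampling method, with determinantal sampling in place of independent sampling. The identity (8) is a form of the projection formula for determinantal processes; see Dereziński, Khanna and Mahoney (2020).

**Lemma 3** *On $\mathcal E$, for every integer $r\ge1$, every subspace $W$ with $\dim W\le r$ and every probability vector $\nu$, the vector $v=\sum_j\nu_jd_j$ satisfies*

$$U(v)\le C\Big\{\sqrt{rH}\,\|v\|_\Gamma+\sqrt H\sum_j\nu_j\,\mathrm{dist}(\Gamma^{1/2}d_j,W)+rH\Big\}. \tag{7}$$

**Proof.**

Discard the indices with $\nu_j=0$, and split each remaining index into $r$ copies of equal mass. This changes neither side of (7), and now $\sum_j\nu_j^2\le1/r$. Put

$$\tau=r\sqrt H,\qquad\rho_j=\mathrm{dist}(\Gamma^{1/2}d_j,W)+\tau,\qquad M=\sum_j\nu_j\rho_j\ge\tau.$$

Define the positive definite matrices

$$K=\big(d_j'\Gamma d_l+\tau^21\{j=l\}\big)_{j,l},\qquad\Omega=\mathrm{diag}\Big(\sqrt{\frac{r\nu_j}{M\rho_j}}\Big),\qquad A=\Omega K\Omega,$$

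and the vector $f$ with $f_j=\Omega_{jj}U(d_j)$.

The expansion $\det(I+A)=\sum_J\det A_J$ in principal minors defines a random subset $J$, with probabilities $\det A_J/\det(I+A)$. Applying the same expansion to $A+ff'$ and using the matrix determinant lemma, we get

$$f'(I+A)^{-1}f=\mathrm E_J\big(f_J'A_J^{-1}f_J\big). \tag{8}$$

We first bound the size of $J$. Applying the expansion to $zA$ gives the generating function of $|J|$. It shows that $|J|$ is a sum of independent Bernoulli variables, with mean $\mathrm{tr}\{A(I+A)^{-1}\}$.

Split each $\Gamma^{1/2}d_j$ along $W$ and $W^\perp$. This writes $A=A_1+A_2$ with both terms positive semidefinite, $\mathrm{rank}\,A_1\le r$ and

$$\mathrm{tr}\,A_2\le\sum_j\Omega_{jj}^2\rho_j^2=r.$$

By Weyl's inequality, the eigenvalues of $A$ after the $r$ largest have sum at most $r$. Therefore $\mathrm E_J|J|\le2r$, and $\mathrm E_J|J|^3\le(2r)^3+3(2r)^2+2r\le22r^3$.

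Next, let $a\in\mathbb R^J$ and $\theta=\sum_{j\in J}a_jd_j$. We have $a'K_Ja=\|\theta\|_\Gamma^2+\tau^2\|a\|^2$ and $\|a\|_1\le|J|^{1/2}\|a\|$. So (5) gives

$$f_J'A_J^{-1}f_J=\sup_{a\ne0}\frac{U(\theta)^2}{a'K_Ja}\le CH\Big(|J|+\frac{|J|^3}{r^2}\Big).$$

By (8), $f'(I+A)^{-1}f\le CrH$.

Finally let $x=\Omega^{-1}\nu$. Then $U(v)=f'x$ and

$$x'(I+A)x=\frac{M^2}r+\|v\|_\Gamma^2+\tau^2\sum_j\nu_j^2\le\|v\|_\Gamma^2+\frac{2M^2}r.$$

The Cauchy–Schwarz inequality gives $U(v)\le C(\sqrt{rH}\,\|v\|_\Gamma+\sqrt H\,M)$, which is (7). □

**Theorem 3** *There is a constant $C_0$, depending only on $B$, with the following property. If $\hat\beta$ minimizes $L+g$ with $G_j=C_0\sqrt H\,\psi_j$, then*

$$\|\hat\beta-\beta^o\|_\Gamma^2\le CH^2$$

*on $\mathcal E$, and also in expectation.*

**Proof.**

Let $b_*$ and $W_*$ be given by Lemma 2 at the candidate $\beta_*$. Then $\|b_*\|^2+\dim W_*\le14H$, and (6) gives

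$$\sum_j\nu_j(G_j-G_*)\ge-\sqrt{14}\,C_0H\|v\|_\Gamma+e^{-1}C_0\sqrt H\sum_j\nu_j\,\mathrm{dist}(\Gamma^{1/2}d_j,W_*).$$

Use Lemma 3 with $W=W_*$ and $r=\lceil14H\rceil$, and let $C_0$ be $e$ times the constant in (7). The distance terms then cancel in (4), leaving

$$\|v\|_\Gamma^2\le C(H\|v\|_\Gamma+H^2).$$

We finish as in Theorem 2. □

### 3.3 Pairs Fixed in Advance

The following comparison will show where the loss in Section 4 comes from.

**Proposition 1** *Suppose that the design is nonrandom and that $|R_k|\le2$ for all $k$. If $\hat\beta$ minimizes $L+g$ with $G_j=3\psi_j$, then $\mathrm E\|\hat\beta-\beta^o\|_\Gamma^2\le CH$.*

**Proof.**

Let the $k$th row of $X$ be half the covariate difference in $R_k$, or zero for a singleton. Then $\Gamma=X'X$ and $U(\theta)=\xi'X\theta$, where the $\xi_k$ are independent, centered and bounded by 2. Write $X=O\Gamma^{1/2}$ with $O'O\preceq I$.

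In convex order, each $\xi_k$ is dominated by twice a fair sign, and hence by an $N(0,9)$ variable. So $O'\xi$ is dominated by $3\zeta$. The squared distance to a convex set is convex, so

$$\mathrm E\,\mathrm{dist}^2(O'\xi,3\mathcal C_*)\le9\,\mathrm E\,\mathrm{dist}^2(\zeta,\mathcal C_*)\le18\log N.$$

The last step applies Talagrand's (1996) inequality to $\zeta$ conditioned on $\mathcal C_*$. That inequality bounds the squared quadratic Wasserstein distance to $N(0,I)$ by twice the Kullback–Leibler divergence.

Every $z\in3\mathcal C_*$ satisfies $G_j-G_*\ge z'\Gamma^{1/2}d_j$ for all $j$. So the right side of (4) is at most $\mathrm{dist}(O'\xi,3\mathcal C_*)\|v\|_\Gamma+3$, and the result follows. □

## 4 Lower Bound for All Convex Penalties

**Theorem 4** *Let $m$ be a positive integer and $D\ge1$ a power of two, with $qmD^3\le n$ and $q2^mD^{D+1}\le p$. For every convex rule there is a Cox model with predictable covariates in $\{-1,0,1\}$, $\beta^o\in\{0,1\}^p$, $\|\beta^o\|_0\le q$ and $\mathrm{osc}(\beta^o)\le2$, in which*

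$$\mathrm E\|\hat\beta-\beta^o\|_\Gamma^2\ge\frac{qmD}{169}.$$

We will build $D+1$ data sets that share one design, and therefore one penalty. In each of the first $D$, the residuals point toward the true parameter of the next. If all the estimates were accurate, the KKT conditions would force the penalty to increase around a closed cycle.

### 4.1 Construction of the Models

**Pairs.** Let $\lambda_0\equiv1$. The $k$th pair has covariates $z_k$ and $-z_k$, and it enters when the previous pair has its first failure. The surviving member of the previous pair is censored at that time. We use $qmD^3$ pairs.

Put $y_k=1$ if the member with covariate $z_k$ fails, and $y_k=-1$ otherwise. Given the past, $y_k$ has mean $\tanh(\beta^{o\prime}z_k)$. If $X$ has rows $z_k'$, then $\Gamma=X'X$ and

$$-\dot L(\beta)=X'\{y-\tanh(X\beta)\}.$$

**Rows.** Write $[D]=\{1,\dots,D\}$. The rows are indexed by

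$$(l,b,u,w,j)\in[D]\times[q]\times[m]\times[D]\times[D].$$

We call $l$ the level and $b$ the block. The levels are enrolled in the order $D,D-1,\dots,1$. An *array* is a vector indexed by the rows of one level.

**Keys.** Let $(h_{iw})$ be a $D\times D$ Hadamard matrix. For an array $x$ define

$$S_{b,i,u}(x)=\sum_{w,j}h_{iw}\,x(b,u,w,j),\qquad i\in[D].$$

Each level $l$ will have an array $x_l$. Its *keys* are the vectors $s_{l,b,i}\in\{\pm1\}^m$ with

$$s_{l,b,i}(u)=\mathrm{sgn}\,S_{b,i,u}(x_l),\qquad\mathrm{sgn}(0)=1.$$

Products of sign vectors are taken coordinatewise.

**Columns.** A column has a label $(b,t,\sigma,i_1,\dots,i_t)$, where $b\in[q]$, $t\in[D]$, $\sigma\in\{\pm1\}^m$ and $i_1,\dots,i_t\in[D]$. There are at most $q2^mD^{D+1}\le p$ labels, and the remaining columns are zero. For a given label define

$$\sigma_t=\sigma,\qquad\sigma_{l-1}=\sigma_l\,s_{l,b,i_l}\quad(2\le l\le t).$$

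The column has the entry $\sigma_l(u)h_{i_lw}$ in row $(l,b,u,w,j)$ for $l\le t$. It is zero on the levels above $t$ and in the other blocks.

Two properties matter. The entries do not depend on the repetition index $j$, and the rows of level $l$ use only the keys of levels greater than $l$.

**Scenarios.** A scenario consists of a depth $t\in\{0,\dots,D\}$ and, for each block $b$, a vector $\sigma^b\in\{\pm1\}^m$ and indices $i^b_1,\dots,i^b_t$. Its parameter $\beta^o$ is zero if $t=0$. Otherwise $\beta^o$ is the indicator of the $q$ columns $(b,t,\sigma^b,i_1^b,\dots,i_t^b)$.

The arrays $x_l$ with $l\ne t+1$ consist of independent fair signs drawn before the study. If $t<D$, the array $x_{t+1}$ is computed from the observed responses:

$$x_{t+1}(b,u,w,j)=\sigma^b(u)\,y(t+1,b,u,w,j). \tag{9}$$

Only levels enrolled after level $t+1$ use this array, so the covariates are predictable. Each row meets at most one active column, so $\mathrm{osc}(\beta^o)\le2$.

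Since $X\beta^o$ vanishes on level $t+1$, the array (9) also consists of independent fair signs. Thus the design has the same law in every scenario.

### 4.2 KKT Conditions Along a Cycle

**Proof of Theorem 4.**

Let $R$ be the largest value of $\mathrm E\|\hat\beta-\beta^o\|_\Gamma^2$ over the scenarios, and put $d=qmD$.

*Step 1: a coupling.* Draw independent arrays $x_1,\dots,x_D$ and $\tilde x_1,\dots,\tilde x_D$ of fair signs, and build $X$ from $x_1,\dots,x_D$. Independently, draw uniform $\sigma_0^b\in\{\pm1\}^m$ and uniform $i_l^b\in[D]$ for all $b$ and $l$. Set

$$\sigma_l^b=\sigma_{l-1}^b\,s_{l,b,i_l^b}.$$

For each $t$, the values $(\sigma_t^b,i_1^b,\dots,i_t^b)_{b\le q}$ define a random scenario of depth $t$. Let $\beta^{(t)}$ be its parameter and $\mu_t=X\beta^{(t)}$. Then $\mu_t$ has entries $\sigma_l^b(u)h_{i_l^bw}$ on the levels $l\le t$ and vanishes on the other levels.

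Given all these variables, let $y^*$ have independent $\pm1$ entries with mean vector $\tanh(\mu_D)$. For $t=0,\dots,D$ define

$$y^{(t)}=\begin{cases}y^*&\text{on the levels }l\le t,\\ \sigma_t^b(u)\,x_{t+1}(b,u,w,j)&\text{on level }t+1,\\ \tilde x_l&\text{on the levels }l>t+1.\end{cases}$$

Because the $\sigma_0^b$ are independent and uniform, the random scenario of depth $t$ is independent of all the arrays $x_l$ and $\tilde x_l$. Given this scenario, $(X,y^{(t)})$ therefore has exactly the law described in Section 4.1.

Let $\hat\beta^{(t)}$ be the estimate computed from $(X,y^{(t)})$, and put

$$e_t=X\hat\beta^{(t)}-\mu_t,\qquad\xi_t=y^{(t)}-\tanh(\mu_t),\qquad f_t=\tanh(\mu_t+e_t)-\tanh(\mu_t).$$

Then $\mathrm E\|f_t\|^2\le\mathrm E\|e_t\|^2\le R$.

*Step 2: the cycle.* All $D+1$ estimates use the same penalty $g$. Take the index $t$ modulo $D+1$. The KKT conditions give

$$g(\hat\beta^{(t+1)})-g(\hat\beta^{(t)})\ge(\xi_t-f_t)'(\mu_{t+1}-\mu_t+e_{t+1}-e_t).$$

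The left sides sum to zero; this is the cyclic monotonicity of subgradients (Rockafellar, 1966). After rearranging,

$$\sum_{t=0}^D\xi_t'(\mu_{t+1}-\mu_t)\le\sum_{t=0}^Df_t'(\mu_{t+1}-\mu_t)+\sum_{t=0}^D(\xi_t-\xi_{t-1})'e_t+\sum_{t=0}^Df_t'(e_{t+1}-e_t). \tag{10}$$

*Step 3: the left side.* Let $t<D$. The indices $i_{t+1}^b$ are independent of $(X,y^{(t)},\beta^{(t)},x_{t+1},(\sigma_t^b)_b)$. So, in the expected inner products with $\xi_t$ and $f_t$, we may replace $\mu_{t+1}-\mu_t$ by its average $\Delta_t$ over these indices. This vector is supported on level $t+1$, where

$$\Delta_t(b,u,w,j)=\frac{\sigma_t^b(u)}D\sum_{i=1}^Ds_{t+1,b,i}(u)\,h_{iw}.$$

The rows of the Hadamard matrix are orthogonal, so $\|\Delta_t\|^2=d$. By the definition of the keys,

$$\xi_t'\Delta_t=\frac1D\sum_{b,i,u}|S_{b,i,u}(x_{t+1})|.$$

The sum has $d$ terms. Each $S$ is a sum of $D^2$ independent fair signs, so Hölder's inequality gives

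$$\mathrm E|S|\ge(\mathrm ES^2)^{3/2}(\mathrm ES^4)^{-1/2}\ge D/\sqrt3.$$

For the closing step, $\mu_0=0$ and $\mathrm E\,\xi_D'\mu_D=0$. Thus the left side of (10) has expectation at least $Dd/\sqrt3$.

*Step 4: the right side.* We have $\|\Delta_t\|=\sqrt d$ and $\|\mu_D\|=D\sqrt d$. So the first sum has expectation at most $2D\sqrt{dR}$.

For the second sum, let $\Pi$ be the orthogonal projection that averages over the index $j$. Then $\Pi e_t=e_t$. A level has $d$ groups of repeated rows. Within a group the entries of $\xi_t$ are uncorrelated and centered, with variances at most 1. So the restriction of $\Pi\xi_t$ to one level has expected squared norm at most $d$.

For $1\le t\le D$, the vector $\xi_t-\xi_{t-1}$ vanishes outside the levels $t$ and $t+1$. Hence

$$\mathrm E\|\Pi(\xi_t-\xi_{t-1})\|^2\le8d\quad(1\le t\le D),\qquad\mathrm E\|\Pi(\xi_0-\xi_D)\|^2\le4Dd.$$

The second sum therefore has expectation at most $(\sqrt8\,D+2\sqrt D)\sqrt{dR}\le5D\sqrt{dR}$. The third sum has expectation at most $2(D+1)R\le4DR$.

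Dividing the expectation of (10) by $Dd$, we get

$$\frac1{\sqrt3}\le7\sqrt{R/d}+4R/d.$$

This is false if $R/d\le1/169$. □

**Remark 1** *The same lower bound holds for convex-penalized least squares with predictable regressors and $N(0,1)$ errors. In the proof, use standard normal arrays, replace $\tanh$ by the identity, and let $y^*-\mu_D$ be standard normal. So the obstruction does not come from the nonlinearity of the partial likelihood.*

### 4.3 Conclusion

**Theorem 5** *Assume (iii), $q\le\sqrt p$ and $p\ge p_0$, where $p_0$ is an absolute constant. Then*

$$c\,\frac Hn\min\Big\{\frac{\log p}{\log\log p},\Big(\frac nH\Big)^{1/3}\Big\}\le\mathcal R\le C\,\frac Hn\min\Big\{H,\Big(\frac nH\Big)^{1/3}\Big\}.$$

**Proof.**

For the upper bound, use the rule of Theorem 2(b) or that of Theorem 3, whichever has the smaller bound. The choice depends only on $n$ and $H$.

For the lower bound, let $m=\lfloor(\log p)/4\rfloor$ and

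$$D_0=\min\Big\{\frac{\log p}{8\log\log p},\Big(\frac nH\Big)^{1/3}\Big\}.$$

For $p\ge p_0$ we have $D_0\ge1$ and $m\ge(\log p)/8$. Let $D$ be the largest power of two not exceeding $D_0$. Then $qmD^3\le HD^3\le n$.

Also $2^m\le p^{1/4}$ and $(D+1)\log D\le2D\log\log p\le(\log p)/4$, so $q2^mD^{D+1}\le p$. Theorem 4 now gives $n\mathcal R\ge HD_0/(16\cdot169)$. □

**Corollary 1** *Assume the conditions of Theorem 5.*

*(a) If $n/H\le(\log p/\log\log p)^3$, then $\mathcal R\asymp(q\log p/n)^{2/3}$. This covers $\log p\ge n^\alpha$ for any fixed $\alpha>1/4$ and large $n$.*

*(b) If $q$ is fixed and $\log p\asymp n^\alpha$ with $0<\alpha\le1/4$, then $\mathcal R$ lies between constant multiples of $n^{2\alpha-1}/\log n$ and $n^{2\alpha-1}$.*

For fixed $q$ and $\log p\asymp n^\alpha$, subset selection has risk $O(n^{\alpha-1})$. So for every $\alpha\in(0,1)$, every convex rule loses a power of $n$ in the worst case.

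## 5 The Breslow Estimator

The upper bounds pass to the fitted hazards. Let $\hat\Lambda_0$ be the Breslow estimator computed with $\hat\beta$. The true and fitted cumulative hazards of subject $i$ over its time at risk are

$$\Lambda_i(t)=\int_0^tY_i(s)e^{\beta^{o\prime}Z_i(s)}\lambda_0(s)\,ds,\qquad\hat\Lambda_i(t)=\int_0^tY_i(s)e^{\hat\beta'Z_i(s)}\,d\hat\Lambda_0(s)=\sum_{T_k\le t}\pi_{ki}(\hat\beta),$$

where $\pi_{ki}=0$ for $i\notin R_k$.

**Corollary 2** *Assume (i)–(iii) for a cohort of $n$ subjects who all enter at time zero and leave at failure or censoring. Let $\hat\beta$ be the convex rule used in Theorem 5. Then*

$$\frac1n\sum_{i=1}^n\mathrm E\sup_t|\hat\Lambda_i(t)-\Lambda_i(t)|\le C\min\Big\{\frac H{\sqrt n},\Big(\frac Hn\Big)^{1/3}\Big\}.$$

**Proof.**

Put $\tilde\Lambda_i(t)=\sum_{T_k\le t}\pi_{ki}(\beta^o)$ and $\theta=\hat\beta-\beta^o$. Differentiate $\pi_{ki}$ along the segment from $\beta^o$ to $\hat\beta$. This bounds $\sum_i|\pi_{ki}(\hat\beta)-\pi_{ki}(\beta^o)|$ by $e^{(B+1)/2}$ times the standard deviation of $\theta'Z_{ki}$ over $R_k$. Hence

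$$\sum_i\sup_t|\hat\Lambda_i(t)-\tilde\Lambda_i(t)|\le C\sqrt n\,\|\theta\|_\Gamma.$$

The process $\tilde\Lambda_i-\Lambda_i$ is a martingale with jumps $\pi_{ki}(\beta^o)$. The $k$th last failure has at least $k$ subjects at risk. So Doob's inequality gives

$$\sum_i\mathrm E\sup_t|\tilde\Lambda_i(t)-\Lambda_i(t)|^2\le4e^B\,\mathrm E\sum_{\text{failures}}\frac1{|R_k|}\le4e^B(1+\log n).$$

Now use the Cauchy–Schwarz inequality, Theorems 2(b) and 3, and $\log n\le H$. □

## 6 Discussion

A convex penalty that is tailored to the information matrix needs no eigenvalue condition for prediction in the Cox model. With bounded covariates and hazard ratios, our bounds hold for any baseline hazard and any predictable scheme of entry, censoring and treatment.

Predictability is usually regarded as free in survival analysis, because martingale inequalities replace those for independent sums. It is free for subset selection, but not for convex penalties. Subset selection only needs the score to be small in sparse directions. A convex penalty must also control averages of such directions, and a predictable design can place many directions with large scores next to the true parameter.

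Two gaps remain when $n/H$ exceeds $(\log p/\log\log p)^3$. The bounds differ by a factor of up to $\log\log p$ for bounded $q$. For growing $q$, we have not determined whether the rate is linear or quadratic in $q$, or in between.

The lower bound is a worst-case statement whose models use dependence between subjects, so it does not assert a loss for independent subjects. It also does not cover penalties that are reweighted or tuned using the responses. Finally, the penalty (3) may have $p^{O(q)}$ weights, and we do not know whether the same rates can be reached in polynomial time for growing $q$.

## References

Andersen, P. K. and Gill, R. D. (1982) Cox's regression model for counting processes: a large sample study. *Ann. Statist.* **10** 1100–1120.

Argyriou, A., Foygel, R. and Srebro, N. (2012) Sparse prediction with the $k$-support norm. *Advances in Neural Information Processing Systems* **25**.

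Aurenhammer, F., Hoffmann, F. and Aronov, B. (1998) Minkowski-type theorems and least-squares clustering. *Algorithmica* **20** 61–76.

Barlow, R. E. and Proschan, F. (1965) *Mathematical Theory of Reliability.* Wiley.

Bradic, J., Fan, J. and Jiang, J. (2011) Regularization for Cox's proportional hazards model with NP-dimensionality. *Ann. Statist.* **39** 3092–3120.

Brémaud, P. (1981) *Point Processes and Queues: Martingale Dynamics.* Springer.

Celentano, M. and Montanari, A. (2022) Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* **50** 170–196.

Cox, D. R. (1972) Regression models and life-tables. *J. R. Statist. Soc. B* **34** 187–220.

Dai, D., Rigollet, P. and Zhang, T. (2012) Deviation optimal learning using greedy $Q$-aggregation. *Ann. Statist.* **40** 1878–1905.

Dereziński, M., Khanna, R. and Mahoney, M. W. (2020) Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *Advances in Neural Information Processing Systems* **33**.

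Foygel, R. and Srebro, N. (2011) Fast-rate and optimistic-rate error bounds for L1-regularized regression. arXiv:1108.0373.

Freedman, D. A. (1975) On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013) Oracle inequalities for the lasso in the Cox model. *Ann. Statist.* **41** 1142–1165.

Kelner, J. A., Koehler, F., Meka, R. and Rohatgi, D. (2022) Distributional hardness against preconditioned Lasso via erasure-robust designs. arXiv:2203.02824.

Kong, S. and Nan, B. (2014) Non-asymptotic oracle inequalities for the high-dimensional Cox regression via Lasso. *Statistica Sinica* **24** 25–42.

Prékopa, A. (1973) On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

Rockafellar, R. T. (1966) Characterization of the subdifferentials of convex functions. *Pacific J. Math.* **17** 497–510.

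Talagrand, M. (1996) Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6** 587–600.

Yu, Y. High-dimensional variable selection in Cox model with generalized Lasso-type convex penalty. Manuscript, University of Cambridge.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017) Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.* **11** 752–799.

Zou, H. and Hastie, T. (2005) Regularization and variable selection via the elastic net. *J. R. Statist. Soc. B* **67** 301–320.
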